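\documentclass[a4paper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\err}{\mathrm{err}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\vec{1}}
\newcommand{\eps}{\varepsilon}

\title[Learning the inverse of a residual neural network]{The sampling complexity of learning the inverse of a residual neural network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Li, Grohs and Petersen showed that $m$ point samples cannot determine an invertible residual neural network on $[0,1]^d$ with a uniform error of smaller order than $m^{-1/d}$. For the forward map this rate is optimal.

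We determine how far the bound rises when the inverse map is to be learned. Consider $L$ blocks whose residual functions are $q$-Lipschitz in the $\ell_r$-norm, with $d\ge2$ and $\frac12\le q<1$. The optimal error is of order $\min\{1,K^{1-1/d}m^{-1/d}\}$, where $K=(\frac{1+q}{1-q})^{L-1}(1-q)^{-\alpha}$, with $\alpha=1/\min\{r,2\}$ for $r<\infty$ and $\alpha=1$ for $r=\infty$. The lower bound holds for ReLU blocks of width $2d$, even if the inverse itself may be sampled adaptively. It is attained, for arbitrary residual functions, by a fixed set of forward samples, whereas a Cartesian grid needs $K$ times as many. For one block and an arbitrary norm, the complexity is governed, up to a logarithm, by the smallest cap of the unit ball. Up to constants, the Euclidean norm is the best choice and the maximum norm is the worst. We also treat convolutional blocks.
\end{abstract}
\maketitle

\section{Introduction}\label{se:intro}

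An invertible neural network is meant to be used in both directions. It is fitted to samples of a map $F$, and afterwards its inverse is evaluated to generate data or to solve an inverse problem. A guarantee for such a model therefore has to control the error in $F^{-1}$. This paper determines how many samples a uniform guarantee of this kind costs.

Invertible residual neural networks (i-ResNets) \cite{BGCDJ} are compositions of $L$ blocks $\id+G_\ell$ with $\Lip(G_\ell)\le q<1$. The constraint is usually imposed in the Euclidean norm by spectral normalization, although other $\ell_r$-norms have been tried \cite{CBDJ}. The condition number of a block is at most $\kappa=\frac{1+q}{1-q}$. The numerical instability of inverses of deep networks is documented in \cite{BVWGJ}.

Lower bounds for learning ReLU networks in the uniform norm were proved in \cite{GV,BGV}; see \cite{GT} for the different behavior of $\tanh$ networks. Li, Grohs and Petersen \cite{LGP} carried these bounds over to i-ResNets and their convolutional variant, with the constraint $\Lip(G_\ell)<1$ in the maximum norm. They showed that the uniform error with $m$ samples is at least of order $m^{-1/d}$. Since $F$ is $2^L$-Lipschitz, a grid attains this rate. For $F^{-1}$, a grid with nearest neighbor decoding gives the error $\kappa^Lm^{-1/d}$. Thus the hat functions of \cite{LGP} and the Lipschitz estimates only place the cost of accuracy $\eps$ between $\eps^{-d}$ and $\kappa^{Ld}\eps^{-d}$. The simultaneous approximation of bi-Lipschitz maps and their inverses is studied in \cite{JZZ}, and their estimation from noisy data in the plane in \cite{OI}. To our knowledge, the optimal dependence on the depth, on $q$ and on the norm has not been determined before.

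We show that neither end of this range is correct. For $q\ge\frac12$ and small $\eps$, the number of samples that is necessary and sufficient is of order
\[
K^{d-1}\eps^{-d},\qquad\text{where}\quad
K=\kappa^{L-1}\cdot\begin{cases}(1-q)^{-1/r},&1\le r\le2,\\ \min\Bigl\{\frac1{1-q},\sqrt{\frac{r-1}{1-q}}\Bigr\},&2\le r\le\infty,\end{cases}
\]
with constants that depend only on $d$. Theorem \ref{thm:main} gives the statement for all $q\in(0,1)$. For $q=0.9$, for instance, the cost of the inverse grows like $19^{(d-1)L}$, while that of the forward map grows at most like $1.9^{dL}$. In the class of \cite{LGP}, where $q$ may approach $1$, the inverse cannot be learned from any number of samples (Proposition \ref{prop:source}).

The exponent $d-1$ is a benefit of invertibility. The dependence on the depth returns to $\kappa^{Ld}$ if the input is padded with a single zero, so that the network is merely injective (Proposition \ref{prop:pad}). A Cartesian grid cannot exploit this benefit (Proposition \ref{prop:grid}). The norm, which affects only the constants in \cite{LGP}, also matters here. Theorem \ref{thm:norm} describes its effect on one block for every norm on $\R^d$.

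Our lower bounds use the hat function and the averaging argument of \cite{BGV,LGP}. The new step is to stretch the hat along a direction that the network almost collapses, with proportions dictated by the dual unit ball. Our upper bound samples the walls of a coarse grid and combines the Brouwer degree with the smoothness of the norm. Sampling on walls, and the exponent $d-1$, are familiar from the computation of a single Brouwer fixed point \cite{HPV,CD}. Evaluating the inverse of one block at one point is a fixed point problem for a contraction, which is much cheaper than the uniform problem; see \cite{CLY,DGM} for upper and lower bounds. The diagonal strips in Proposition \ref{prop:source} are also used in \cite{CLY}, to show that fixed points of nonexpansive maps cannot be located.

Section \ref{se:nets} introduces the networks and two geometric facts about them. Section \ref{se:hat} constructs the stretched hat function. Section \ref{se:complexity} proves the bounds on the optimal error, and Section \ref{se:summary} lists open questions. We use the following notation.
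\begin{itemize}
\item Throughout, $d\ge2$, $Q=[0,1]^d$ and $Q'=[\frac14,\frac34]^d$. Vectors are columns, $e_1,\dots,e_d$ is the standard basis, and $\one=e_1+\dots+e_d$. The volume of a set $E$ is $|E|$.
\item $X=(\R^d,\|\cdot\|)$ is a normed space with unit ball $B$ and dual norm $\|\cdot\|_*$, and $\Lip$ refers to $\|\cdot\|$. We assume $\|x\|_\infty\le\|x\|\le\|x\|_1$. This holds for $X=\ell_r$, and by Auerbach's lemma for every norm in a suitable basis.
\item For $q\in(0,1)$ we write $\delta=1-q$ and $\kappa=(1+q)/\delta$.
\item $\sigma(t)=\max\{0,t\}$ is applied to vectors coordinatewise.
\end{itemize}

\section{Invertible residual neural networks and their geometry}\label{se:nets}

\begin{definition}[ReLU networks]
A network with architecture $(d,n_1,n_2,n_3)$ is a map
\[
x\mapsto A_3\,\sigma\bigl(A_2\,\sigma(A_1x+b_1)+b_2\bigr)+b_3
\]
on $\R^d$, where the matrix $A_i$ has $n_i$ rows. The entries of the $A_i$ are its weights. A convolutional network with architecture $(d;1,n_1,n_2,1)$ is a network with architecture $(d,n_1d,n_2d,d)$ in which each $A_i$ consists of circulant $d\times d$ blocks and each $b_i$ consists of multiples of $\one$.
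\end{definition}

\begin{definition}[i-ResNets]
A block is a map $\id+G:\R^d\to\R^d$ with $\Lip(G)\le q$. The set of compositions of $L$ blocks is $\mathcal R_L(X,q)$. A block is admissible if $G$ is a network with architecture $(d,2d,2d,d)$ and weights in $[-1,1]$. The set of compositions of $L$ admissible blocks is $\mathcal N_L(X,q)$. The set $\mathcal C_L(X,q)$ of i-Conv-ResNets is defined in the same way with the convolutional architecture $(d;1,2d,2d,1)$.
\end{definition}

By Banach's fixed point theorem, every $F\in\mathcal R_L(X,q)$ is a bijection of $\R^d$, and
\begin{equation}\label{eq:bilip}
\delta^L\|x-x'\|\le\|F(x)-F(x')\|\le(1+q)^L\|x-x'\|.
\end{equation}
Every linear block $I+A$ is admissible, since $Ax=A\sigma(\sigma(x))-A\sigma(\sigma(-x))$ and $|A_{ij}|\le q$. It is convolutional if $A$ is circulant.

\begin{definition}[Aperture]\label{def:K}
A number $\tau\in(0,\frac12]$ is an aperture for $(X,q)$ if
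\[
\|\xi+y\|+\|\xi-y\|\le2+\tfrac\delta4\qquad\text{whenever }\|\xi\|=1,\ \|y\|\le\tau.
\]
For $X=\ell_r$ we put
\[
\beta=\begin{cases}\delta^{1/r},&1\le r\le2,\\ \max\{\delta,\sqrt{\delta/(r-1)}\},&2\le r\le\infty,\end{cases}
\qquad K=\frac{\kappa^{L-1}}{\beta}.
\]
\end{definition}

Note that $\delta\le\beta\le1$. By the triangle inequality, $\delta/8$ is an aperture for every norm. For $\ell_r$, the number $\beta/8$ is an aperture. This follows from the classical inequalities (see \cite{BCL})
\[
\frac{\|\xi+y\|_r+\|\xi-y\|_r}2\le
\begin{cases}(1+\|y\|_r^r)^{1/r},&1\le r\le2,\\ (1+(r-1)\|y\|_r^2)^{1/2},&2\le r<\infty,\end{cases}
\qquad\|\xi\|_r=1.
\]
The next lemma says that all blocks map a cone of this aperture into the same half-space.

\begin{lemma}\label{lem:cone}
Let $\tau$ be an aperture and let $\|\xi\|=\|g\|_*=g\cdot\xi=1$. For every block $T$, every $p\in\R^d$, $t>0$ and $\|y\|\le\tau$,
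\[
g\cdot\bigl(T(p+t(\xi+y))-T(p)\bigr)>0.
\]
\end{lemma}
\begin{proof}
We have $\|\xi+y\|\le2+\frac\delta4-g\cdot(\xi-y)=g\cdot(\xi+y)+\frac\delta4$. Since $\|\xi+y\|\ge\frac12$, it follows that $g\cdot(\xi+y)>q\|\xi+y\|$. The expression in the statement is at least $t\,g\cdot(\xi+y)-qt\|\xi+y\|$.
\end{proof}

Two networks that agree on the samples may have unrelated hidden states. The following Poincar\'e--Bohl argument will allow us to compare their last blocks nevertheless.

\begin{lemma}\label{lem:opposite}
Let $S$ and $\tilde S$ be compositions of blocks, possibly empty. Let $\Omega$ be a closed cube, $x$ an interior point of $\Omega$, and $\tilde x\notin\Omega$. Then there is $p\in\partial\Omega$ such that $S(p)-S(x)$ is a negative multiple of $\tilde S(p)-\tilde S(\tilde x)$.
\end{lemma}
\begin{proof}
We use the Brouwer degree on $\Omega$ at the value $0$; see \cite{D}. Let $\phi=S-S(x)$ and $\psi=\tilde S-\tilde S(\tilde x)$. Multiplying all residual functions of $S$ by $s\in[0,1]$ gives injective maps $S_s$. The maps $S_s-S_s(x)$ do not vanish on $\partial\Omega$ and join $\id-x$ to $\phi$, so $\phi$ has degree $1$. The map $\psi$ has no zero in $\Omega$, so it has degree $0$. Hence $(1-s)\phi(p)+s\psi(p)=0$ for some $p\in\partial\Omega$ and $s\in[0,1]$. Neither $\phi(p)$ nor $\psi(p)$ vanishes, so $0<s<1$.
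\end{proof}

\section{A stretched hat function for the ResNet block}\label{se:hat}

In this section $q\ge\frac12$. A block that contracts a direction $v$ by a factor of order $\delta$ has used almost all of its Lipschitz budget. A frame records the slopes that are still available across $v$.

\begin{definition}[Frame and hat function]
A frame consists of vectors $v,f,w_2,\dots,w_d\in[-1,1]^d$ such that $f\cdot v=1$, the $w_i$ form a basis of $v^\perp$, and
\begin{equation}\label{eq:frame}
\|v\|\,\Bigl\|f+\sum_{i=2}^dt_iw_i\Bigr\|_*\le1+\frac\delta4\qquad\text{for all }t_i\in[-1,1].
\end{equation}
Let $W$ be the invertible matrix with rows $\delta f,w_2,\dots,w_d$. For $z\in\R^d$ and $a\ge0$, define
\[
\vartheta_{z,a}(x)=\tfrac18\,\sigma\bigl(a-\|W(x-z)\|_1\bigr),\qquad
T_*x=x-(1-\tfrac32\delta)(f\cdot x)\,v,\qquad
T_{z,a}=T_*+\vartheta_{z,a}\,v.
\]
\end{definition}

\begin{lemma}\label{lem:block}
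The maps $T_{z,a}$, including $T_*=T_{z,0}$, are admissible blocks, and
\begin{equation}\label{eq:shift}
T_{z,a}(x)=T_*\Bigl(x+\frac{2\vartheta_{z,a}(x)}{3\delta}\,v\Bigr).
\end{equation}
\end{lemma}
\begin{proof}
Identity \eqref{eq:shift} follows from $T_*v=\frac32\delta v$. The residual function is $g\,v$, where $g(x)=\vartheta_{z,a}(x)-(1-\frac32\delta)f\cdot x$. On each linear piece,
\[
-\nabla g=\alpha f+\frac18\sum_{i\ge2}t_iw_i,\qquad|t_i|\le1,\quad\bigl|\alpha-(1-\tfrac32\delta)\bigr|\le\tfrac\delta8.
\]
As $\delta\le\frac12$, we have $\frac18\le\alpha\le1-\frac{11}8\delta$. So \eqref{eq:frame} gives $\Lip(gv)\le(1-\frac{11}8\delta)(1+\frac\delta4)\le q$.

The first hidden layer consists of the $2d$ neurons $\sigma(\pm f\cdot(x-z))$ and $\sigma(\pm w_i\cdot(x-z))$. The second computes $8\vartheta_{z,a}$ and copies the two neurons $\sigma(\pm f\cdot(x-z))$. The output is an affine function of these three values, and all weights lie in $[-1,1]$.
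\end{proof}

For the $\ell_r$-norms we need two frames, one along an axis and one along the diagonal.

\begin{lemma}\label{lem:frames}
The following are frames for $X=\ell_r$.
\begin{enumerate}[label=(\alph*)]
\item For $1\le r\le\infty$: $\ v=f=e_1$ and $w_i=\frac1{4d}\delta^{1-1/r}e_i$.
\item For $2\le r\le\infty$: $\ v=\one$, $f=\frac1d\one$ and $w_i=\frac{\delta}{2d^2\beta}(e_i-e_1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Only \eqref{eq:frame} needs proof. Let $\frac1r+\frac1s=1$. In (a), the left side of \eqref{eq:frame} equals $1$ if $s=\infty$. Otherwise it is at most $(1+(d-1)(4d)^{-s}\delta)^{1/s}\le1+\frac\delta4$.

In (b) we have $1\le s\le2$ and $f+\sum t_iw_i=\frac1d(\one+y)$, where
\[
\sum_iy_i=0,\qquad\|y\|_\infty\le\frac\delta{2\beta}=\frac12\min\bigl\{1,\sqrt{(r-1)\delta}\bigr\}.
\]
By concavity, $(1+t)^s\le(1+t)(1+(s-1)t)=1+st+(s-1)t^2$ for $t>-1$. Hence the left side of \eqref{eq:frame} is
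\[
\Bigl(\frac1d\sum_i(1+y_i)^s\Bigr)^{1/s}\le1+\frac{s-1}s\|y\|_\infty^2=1+\frac{\|y\|_\infty^2}r\le1+\frac\delta4.\qedhere
\]
\end{proof}

For a general norm, the best direction is found at the smallest cap of the unit ball. Define
\begin{equation}\label{eq:cap}
B_f=\{x\in B\mid f\cdot x\ge1-\delta\},\qquad N_X(q)=\frac{\delta}{\min_{\|f\|_*=1}|B_f|}.
\end{equation}

\begin{lemma}\label{lem:capframe}
For every $X$ there is a frame with $\|v\|=1$ and $|\det W|\ge\frac{(4d)^{1-d}}{d!}\,\delta^dN_X(q)$.
\end{lemma}
\begin{proof}
Let $f$ attain the minimum in \eqref{eq:cap}, and let $v\in B$ satisfy $f\cdot v=1$. Choose $x_2,\dots,x_d\in B_f$ to maximize $V=|\det(v,x_2,\dots,x_d)|$. Then $V>0$. Let $g_1,\dots,g_d$ be the basis dual to $v,x_2,\dots,x_d$. For $i\ge2$ we have $g_i\cdot v=0$, and $|g_i\cdot x|\le1$ on $B_f$ by Cramer's rule. Put $w_i=\frac\delta{4d}g_i$.

Let $x\in B$ and $s=1-f\cdot x\in[0,2]$. If $s\le\delta$, then $x\in B_f$. Otherwise $v+\frac\delta s(x-v)\in B_f$. In both cases $|w_i\cdot x|\le\frac1{4d}\max\{\delta,s\}$. Therefore
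\[
\Bigl(f+\sum t_iw_i\Bigr)\cdot x\le1-s+\tfrac14\max\{\delta,s\}\le1+\tfrac\delta4,
\]
which is \eqref{eq:frame}. All vectors lie in $[-1,1]^d$, because $\pm e_j\in B\subset[-1,1]^d$.

The product of $W$ with the matrix $(v,x_2,\dots,x_d)$ is triangular, so $|\det W|=(4d)^{1-d}\delta^d/V$. Finally, $B_f$ contains the simplex with vertices $v,(1-\delta)v,x_2,\dots,x_d$, so $\delta V/d!\le|B_f|$.
\end{proof}

\section{Complexity of the inverse with respect to sampling numbers}\label{se:complexity}

We follow \cite{BGV,LGP}, but allow samples anywhere in $\R^d$ and also samples of the inverse. This makes the lower bounds stronger. The location of the samples in the upper bound is discussed in Remark \ref{rem:inside}.

\begin{definition}[Algorithms]
A deterministic algorithm $A$ using $m$ samples evaluates $F$ or $F^{-1}$ at no more than $m$ points, each chosen in view of the earlier answers. From the answers it produces a map $A(F):\R^d\to\R^d$. A random algorithm using $m$ samples on average is a family $(A_s)$, indexed by a probability space, in which $A_s$ uses $\mathbf m(s)$ samples and $\mathbb E\,\mathbf m\le m$.
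\end{definition}

\begin{definition}[Optimal error]
For a bijection $F$ and a map $\Psi$, let
\[
\loss(F,\Psi)=\sup_{x\in Q}\|\Psi(F(x))-x\|_\infty=\sup_{y\in F(Q)}\|\Psi(y)-F^{-1}(y)\|_\infty.
\]
For a set $U$ of bijections, let
\[
\err_m^{MC}(U)=\inf_{(A_s)}\ \sup_{F\in U}\ \mathbb E\,\loss(F,A_s(F)).
\]
The infimum is over all random algorithms using $m$ samples on average whose losses are measurable in $s$. We write $\err_m^{fix}(U)$ for the infimum over deterministic algorithms that evaluate only $F$, on a fixed set of at most $m$ points.
\end{definition}

Clearly $\err_m^{MC}(U)\le\err_m^{fix}(U)\le\frac12$, as one can output the center of $Q$. All lower bounds come from the following form of the usual averaging argument.

\begin{lemma}\label{lem:hide}
Let $F_*\in U$. For $j=1,\dots,J$, let $F_j,F_j'\in U$ agree with $F_*$ outside a set $E_j$. Suppose that $F_j(x_j)=F_j'(x_j')$ for some $x_j,x_j'\in Q$ with $\|x_j-x_j'\|_\infty\ge\eta$. If no point lies in more than $\nu$ of the sets $E_j$, then
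\[
\err_m^{MC}(U)\ge\frac\eta2\Bigl(1-\frac{\nu m}J\Bigr).
\]
\end{lemma}
\begin{proof}
Run $A_s$ on $F_*$. Each sample, of either kind, reveals a pair $(x,F_*(x))$. For at least $J-\nu\mathbf m(s)$ indices $j$, none of these points $x$ lies in $E_j$. For such $j$, the runs on $F_j$ and $F_j'$ receive the same answers and produce the same map $\Psi$. Evaluating $\Psi$ at $F_j(x_j)=F_j'(x_j')$ gives $\loss(F_j,\Psi)+\loss(F_j',\Psi)\ge\eta$. Now average over $j$ and $s$.
\end{proof}

We take $F_j'=F_*$ unless stated otherwise. The sets $E_j$ will be translates of $E=\{x\mid\|Mx\|_1<\eps\}$ for an invertible matrix $M$. Let $\Gamma\subset Q'$ be maximal such that the sets $z+E$, $z\in\Gamma$, are disjoint. Then $\Gamma+2E$ covers $Q'$. Since $|E|=(2\eps)^d/(d!\,|\det M|)$ and $d!\ge2$, we get
\begin{equation}\label{eq:pack}
\#\Gamma\ge\frac{4^{-d}}{|E|}\ge\frac{2\,|\det M|}{(8\eps)^d}.
\end{equation}

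\begin{lemma}\label{lem:lower}
Let $q\ge\frac12$ and fix a frame. Let $S$ be a composition of $L-1$ linear blocks, and let $Su=\mu v$ with $\|u\|_\infty=1$ and $\mu>0$. Put $M=WS/(\delta\mu)$. Then
\[
\err_m^{MC}(\mathcal N_L(X,q))\ge\frac1{384}\min\bigl\{1,\,|\det M|^{1/d}m^{-1/d}\bigr\}.
\]
\end{lemma}
\begin{proof}
For $0<\eps\le1$ and $z\in Q'$, let $F_*=T_*S$ and $F_z=T_{Sz,\delta\mu\eps}\circ S$. By Lemma \ref{lem:block}, these maps lie in $\mathcal N_L(X,q)$, and
\begin{equation}\label{eq:Fz}
F_z(x)=F_*\bigl(x+\gamma_z(x)u\bigr),\qquad\gamma_z(x)=\tfrac1{12}\,\sigma\bigl(\eps-\|M(x-z)\|_1\bigr).
\end{equation}
So $F_z=F_*$ outside $z+E$, and $F_z(z)=F_*(z+\frac\eps{12}u)$ with $z+\frac\eps{12}u\in Q$. Choose $\eps=\frac18\min\{1,|\det M|^{1/d}m^{-1/d}\}$. Then $\#\Gamma\ge2m$ by \eqref{eq:pack}, and Lemma \ref{lem:hide} with $\nu=1$ gives the bound $\eps/48$.
\end{proof}

For the upper bound we place a fine grid on the walls of a coarse grid. For $k,n\in\N$, let
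\[
P_{k,n}=\Bigl\{z\in\tfrac1{kn}\Z^d\cap\bigl[-\tfrac1k,1+\tfrac1k\bigr]^d\ \Big|\ z_i\in\tfrac1k\Z\text{ for some }i\Bigr\}.
\]
Its cardinality is at most $d(k+3)((k+2)n+1)^{d-1}\le(8k)^dn^{d-1}$.

\begin{lemma}\label{lem:upper}
Let $q\in(0,1)$, let $\tau$ be an aperture, and let $n=\lceil d\kappa^{L-1}/\tau\rceil$. If $F,\tilde F\in\mathcal R_L(X,q)$ agree on $P_{k,n}$, then $\loss(F,\tilde F^{-1})\le2/k$. Consequently,
\[
\err_m^{fix}(\mathcal R_L(X,q))\le64d\,(\kappa^{L-1}/\tau)^{1-1/d}\,m^{-1/d}.
\]
\end{lemma}
\begin{proof}
Suppose that $F(x)=\tilde F(\tilde x)$ with $x\in Q$ and $\|x-\tilde x\|_\infty>2/k$. Choose $c\in\frac1k\Z^d\cap Q$ with $\|x-c\|_\infty\le\frac1{2k}$, and let $\Omega=c+[-\frac1k,\frac1k]^d$. Then $x$ lies inside $\Omega$, $\tilde x$ lies outside, and both have distance at least $\frac1{2k}$ from $\partial\Omega$.

Write $F=T\circ S$ and $\tilde F=\tilde T\circ\tilde S$, where $T$ and $\tilde T$ are the last blocks. By Lemma \ref{lem:opposite} and \eqref{eq:bilip}, there are $p\in\partial\Omega$ and a unit vector $\xi$ such that
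\[
S(p)-S(x)=t\xi,\qquad\tilde S(p)-\tilde S(\tilde x)=-\tilde t\xi,\qquad t,\tilde t\ge\frac{\delta^{L-1}}{2k}.
\]
Rounding $p$ to the fine grid gives $z\in P_{k,n}$ with $\|z-p\|\le\frac d{2kn}$. By \eqref{eq:bilip},
\[
S(z)=S(x)+t(\xi+y),\qquad\tilde S(z)=\tilde S(\tilde x)+\tilde t(-\xi+\tilde y),\qquad\|y\|,\|\tilde y\|\le\frac{d\kappa^{L-1}}n\le\tau.
\]
Choose $g$ with $\|g\|_*=g\cdot\xi=1$. Lemma \ref{lem:cone}, applied to $(T,\xi,g)$ and to $(\tilde T,-\xi,-g)$, yields
\[
g\cdot\bigl(F(z)-F(x)\bigr)>0>g\cdot\bigl(\tilde F(z)-\tilde F(\tilde x)\bigr).
\]
The two differences are equal, which is a contradiction. This proves the first claim.

The algorithm samples on $P_{k,n}$ and returns the inverse of any member of the class that fits the data. Let $s=\frac18m^{1/d}n^{1/d-1}$. If $s\ge1$, we take $k=\lfloor s\rfloor$, use at most $m$ points, and have error at most $4/s$. If $s<1$, this bound is trivial. It remains to use $n\le2d\kappa^{L-1}/\tau$.
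\end{proof}

\subsection{The case of i-ResNets}

We can now determine the optimal error for all values of the parameters, up to factors that are polynomial in $d$.

\begin{theorem}\label{thm:main}
Let $d\ge2$, $L,m\in\N$, $q\in(0,1)$ and $1\le r\le\infty$. With $K$ as in Definition \ref{def:K}, put
\[
\mathcal E=\min\{1,Lq\}\cdot\min\bigl\{1,\ K^{1-1/d}\,m^{-1/d}\bigr\}.
\]
Then every set $U$ with $\mathcal N_L(\ell_r,q)\subset U\subset\mathcal R_L(\ell_r,q)$ satisfies
\[
2^{-12}d^{-2}\,\mathcal E\ \le\ \err_m^{MC}(U)\ \le\ \err_m^{fix}(U)\ \le\ 2^{10}d\,\mathcal E.
\]
\end{theorem}
\begin{proof}
\emph{Upper bound.} If $Lq\ge\frac12$, apply Lemma \ref{lem:upper} with $\tau=\beta/8$, together with the trivial bound $\frac12$. If $Lq<\frac12$, every $F\in U$ satisfies $\Lip(F-\id)\le(1+q)^L-1\le2Lq$ and $\Lip(F^{-1})\le(1-Lq)^{-1}\le2$. Let $k=\lfloor m^{1/d}\rfloor$ and sample the centers of the $k^d$ congruent subcubes of $Q$. If $\tilde F\in U$ fits the data, then $\|F-\tilde F\|\le4Lq\cdot\frac d{2k}$ on $Q$. Hence $\loss(F,\tilde F^{-1})\le8dLq\,m^{-1/d}\le8d\,\mathcal E$, since $K\ge1$.

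\emph{Lower bound for $q\ge\frac12$.} We use the matrices
\[
D=\operatorname{diag}(1-q,1+q,\dots,1+q),\qquad H=I+(2\delta\one-e_1)e_1^T.
\]
The first is a block for every $r$. The second is a block if $r\ge2$ and $\delta\le\frac1{2d}$, because then
\[
\|2\delta\one-e_1\|_r^2\le\|2\delta\one-e_1\|_2^2=1-4\delta+4d\delta^2\le1-2\delta\le q^2.
\]
It turns the contracted direction from the axis to the diagonal: $He_1=2\delta\one$, and $(e_i-e_1)^TH=e_i^T$ for $i\ge2$. Apply Lemma \ref{lem:lower} with the frames of Lemma \ref{lem:frames} and the following choices.
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{l|c|c|c|c|c}
\text{case}&\text{frame}&S&u&\mu&\lambda\\\hline
r\le2\ \text{ or }\ \delta>\frac1{2d}&\text{(a)}&D^{L-1}&e_1&\delta^{L-1}&\kappa^{L-1}\delta^{-1/r}/(4d)\\
r>2,\ \delta\le\frac1{2d},\ L=1&\text{(b)}&I&\one&1&K/(2d^2)\\
r>2,\ \delta\le\frac1{2d},\ L\ge2&\text{(b)}&HD^{L-2}&e_1&2\delta^{L-1}&K/(4d^2(1+q))
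\end{array}
\]
For $i\ge2$, the $i$-th row of $M$ is $\lambda e_i$ in the first and third case, and $\lambda(e_i-e_1)$ in the second. Moreover $Mu=e_1$. Thus $|\det M|=\lambda^{d-1}$. In every case
\begin{equation}\label{eq:lambda}
\lambda\ge K/(8d^2).
\end{equation}
Indeed, in the first case $\lambda=K/(4d)$ if $r\le2$, while $K\le\kappa^{L-1}/\delta\le2d\kappa^{L-1}$ if $\delta>\frac1{2d}$. Lemma \ref{lem:lower} now gives $\err_m^{MC}(U)\ge\mathcal E/(3072d^2)$.

\emph{Lower bound for $q<\frac12$.} Here we spread the hat over the last $j=\min\{L,\lfloor1/q\rfloor\}$ blocks. We have $\frac12\min\{1,Lq\}\le jq\le1$. Since $\log\kappa$ is convex in $q$, we have $\kappa\le9^q$, and so $\kappa^j\le9$. Let $S=D^{L-j}$, $\mu=\delta^{L-j}$ and $M=S/\mu$. As $\beta\ge\frac12$,
\[
|\det M|=\kappa^{(L-j)(d-1)}\ge(K/18)^{d-1}.
\]
Let $\eps=\frac18\min\{1,|\det M|^{1/d}m^{-1/d}\}$. For $z\in Q'$ consider the admissible block
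\[
T(x)=x+\tfrac qd\,\sigma\bigl(\mu\eps-\|x-Sz\|_1\bigr)e_1,
\]
and put $F_z=T^j\circ S$ and $F_*=S$. Both lie in $\mathcal N_L(\ell_r,q)$, and they agree outside $z+E$. Iterating $T$ from $Sz$ gives $F_z(z)=F_*(z+\eta e_1)$, where
\[
\eta=\eps\bigl(1-(1-q/d)^j\bigr)\in\bigl[\tfrac{jq}{2d}\eps,\ \tfrac18\bigr].
\]
By \eqref{eq:pack} and Lemma \ref{lem:hide}, $\err_m^{MC}(U)\ge\eta/4\ge\mathcal E/(2304d)$.
\end{proof}

\begin{remark}\label{rem:inside}
The set $P_{k,n}$ leaves $Q$ by at most $1/k$. For $r\in\{1,\infty\}$, which includes the setting of \cite{LGP}, the samples in $Q$ suffice. Indeed, here $n\ge8dK\ge4d\kappa^L$. If $F=\tilde F$ on $P_{k,n}\cap Q$, then the $\kappa^L$-Lipschitz homeomorphism $\Phi=\tilde F^{-1}\circ F$ fixes these points. So it moves each point on the boundary of a coarse cell in $Q$ by at most $(1+\kappa^L)\frac d{2kn}\le\frac1k$. Since $\Phi$ is open, each of its coordinates attains its extrema over a cell on the boundary. Thus $\|\Phi(x)-x\|_\infty\le2/k$ on $Q$.
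\end{remark}

Letting $q\to1$ in Theorem \ref{thm:main} shows that the constraint $\Lip(G)<1$ alone does not make the inverse learnable. This is already true for the narrower architecture of \cite{LGP}.

\begin{proposition}\label{prop:source}
Let $X=\ell_\infty$. Let $U$ consist of the maps $\id+G$, where $G$ has architecture $(d,2d,1,d)$, weights in $[-1,1]$, and $\Lip(G)<1$. Then $\err_m^{MC}(U)\ge\frac18$ for every $m$.
\end{proposition}
\begin{proof}
Let $0<t\le\frac12$, $|z|\le\frac12$ and $v=e_1+e_2$. Put $F_z=\id-\sigma(g_z)\,v$, where
\[
g_z(x)=(1-t)\,\sigma\bigl(\tfrac{x_1+x_2}2\bigr)-\tfrac14\,\sigma\bigl(t-|x_1-x_2-z|\bigr).
\]
Define $F_*$ by omitting the second term. As $\sigma(t-|s|)=\sigma(s+t)-2\sigma(s)+\sigma(s-t)$, four neurons in the first hidden layer suffice, and the weights lie in $[-1,1]$. The gradient of $g_z$ has the form $a(e_1+e_2)+b(e_1-e_2)$ with $|a|\le\frac{1-t}2$ and $|b|\le\frac14$. Its $\ell_1$-norm is $2\max\{|a|,|b|\}\le1-t$. So $F_z\in U$, and likewise $F_*\in U$.

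Take $x\in Q'$ with $x_1+x_2=1$ and $x_1-x_2=z$. Then $F_z(x)=F_*(x)+\frac t4v=F_*(x+\frac14v)$. Also $F_z=F_*$ outside the strip $|x_1-x_2-z|<t$, and at least $\frac1{2t}$ of these strips are disjoint. Lemma \ref{lem:hide} gives the bound $\frac18(1-2tm)$. Let $t\to0$.
\end{proof}

The next two results explain what the exponent $d-1$ depends on. First, a Cartesian grid needs on the order of $(K/\eps)^d$ points in $Q$ to reach accuracy $\eps$.

\begin{proposition}\label{prop:grid}
Let $q\ge\frac12$ and $k\in\N$. Every deterministic method that sees only the values of $F$ on $\frac1k\Z^d$ has loss at least $\frac1{24}\min\{1,K/(16d^2k)\}$ for some $F\in\mathcal N_L(\ell_r,q)$.
\end{proposition}
\begin{proof}
Take the maps \eqref{eq:Fz} with the choices in the proof of Theorem \ref{thm:main} and $\eps=\min\{1,K/(16d^2k)\}$. The second row of $M$ is $\lambda w$ with $w\in\{e_2,e_2-e_1\}$. By \eqref{eq:lambda}, $F_z(x)=F_*(x)$ whenever $|w\cdot(x-z)|\ge\frac1{2k}$. Choose $z\in Q'$ with $w\cdot z\in\frac1k(\Z+\frac12)$. Then $F_z$ and $F_*$ agree on the grid, so their losses add up to at least $\eps/12$.
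\end{proof}

Second, injectivity is not enough. If the input is padded with one zero, each block costs a factor $\kappa^d$ instead of $\kappa^{d-1}$. The definitions and Lemma \ref{lem:hide} apply verbatim to injective maps $\R^d\to\R^{d+1}$ with forward samples.

\begin{proposition}\label{prop:pad}
Let $q\ge\frac12$ and $L\ge2$. Let $U$ consist of the maps $x\mapsto F(x,0)$ on $\R^d$, where $F\in\mathcal N_L(\ell_r,q)$ acts on $\R^{d+1}$. Then $\err_m^{MC}(U)\ge\frac1{128d}\min\{1,\kappa^{L-2}m^{-1/d}\}$.
\end{proposition}
\begin{proof}
Let $h=\min\{\frac18m^{-1/d},d\kappa^{2-L}\}$ and $\eta=\frac h{4d}\kappa^{L-2}\le\frac14$. Define $F_{z,s}\in U$ for $s\in\{0,1\}$ as follows. The first block adds $\frac1{2d}\sigma(h-\|x-z\|_1)$ to the last coordinate. The next $L-2$ blocks equal $D$ in dimension $d+1$. The final block adds $s/2$ times the last coordinate to the first. Then $F_{z,s}(x)=D^{L-2}(x,0)$ if $\|x-z\|_\infty\ge h$, and
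\[
F_{z,1}(z)=D^{L-2}\bigl(z+\eta e_1,\tfrac h{2d}\bigr)=F_{z+\eta e_1,0}(z+\eta e_1).
\]
Let $z$ run through a grid of spacing $2h$ in $Q'$ with at least $(4h)^{-d}\ge4m$ points. Lemma \ref{lem:hide}, applied to these pairs with $\nu=2$, gives the bound $\eta/4$.
\end{proof}

\subsection{The case of i-Conv-ResNets}

The direction $\one$ is invariant under the cyclic shift $R$ of the coordinates. The diagonal frame is therefore compatible with weight sharing.

\begin{theorem}\label{thm:conv}
Let $q\ge\frac12$ and $2\le r\le\infty$. Put $K'=K$ if $r=2$, and $K'=(1+q)^{1-L}K$ otherwise. Then $U=\mathcal C_L(\ell_r,q)$ satisfies
\[
2^{-11}d^{-3}\min\bigl\{1,(K')^{1-1/d}m^{-1/d}\bigr\}\le\err_m^{MC}(U)\le\err_m^{fix}(U)\le2^9d\,\min\bigl\{1,K^{1-1/d}m^{-1/d}\bigr\}.
\]
In particular, the bounds match at every depth if $r=2$, and for every $r\ge2$ if $L$ is fixed.
\end{theorem}
\begin{proof}
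The upper bound follows from Lemma \ref{lem:upper}. For the lower bound, use frame (b) and let $\Pi=\frac1d\one\,\one^T$. Put $A=I+q(I-2\Pi)$ if $r=2$, and $A=I-q\Pi$ otherwise. This is a circulant block. Take $S=A^{L-1}$, $u=\one$ and $\mu=\delta^{L-1}$. As in the proof of Theorem \ref{thm:main}, the matrix $M=WS/(\delta\mu)$ has $|\det M|=(K'/(2d^2))^{d-1}$.

Write $T_{Sz,\delta\mu\eps}=\id+g\,\one$, and replace $g$ by $\bar g=\frac1d\sum_{i=0}^{d-1}g\circ R^i$. Since $R$ is an isometry, the result is again a block. It is also convolutional, by the construction of \cite{PV}: turn each weight vector in the first layer of $g$ into the circulant matrix that it generates, each weight in the second layer into that multiple of $I$, and each output weight into that multiple of $\Pi$.

Since $S$ commutes with $R$, formula \eqref{eq:Fz} now holds with $\bar\gamma_z=\frac1d\sum_i\gamma_z\circ R^i$ in place of $\gamma_z$. We have $\frac\eps{12d}\le\bar\gamma_z(z)\le\frac\eps{12}$. At any point, at most $d$ of the functions $\bar\gamma_z$, $z\in\Gamma$, are nonzero. For $\eps=\frac1{16}\min\{1,|\det M|^{1/d}m^{-1/d}\}$, inequality \eqref{eq:pack} gives $\#\Gamma\ge2^{d+1}m\ge2dm$. Lemma \ref{lem:hide} with $\nu=d$ yields the bound $\eps/(48d)$, which implies the claim.
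\end{proof}

\subsection{The case of general norms}

In this subsection $L=1$, $q\ge\frac12$, and $c,C>0$ denote constants that depend only on $d$. The quantity \eqref{eq:cap} satisfies
\begin{equation}\label{eq:range}
c\,\delta^{-(d-1)/2}\le N_X(q)\le C\,\delta^{-(d-1)}.
\end{equation}
For the right inequality, note that $B_f\supset(1-\frac\delta2)v+\frac\delta2B$ if $v\in B$ and $f\cdot v=1$. For the left one, take $v\in B$ of maximal Euclidean length $\rho\le\sqrt d$, and $f=v/\rho^2$. Then $B_f$ lies in a cap of height $\rho\delta$ of the Euclidean ball of radius $\rho$, so $|B_f|\le C\delta^{(d+1)/2}$.

To match Lemma \ref{lem:capframe}, we need the classical comparison between caps and Macbeath regions \cite{BL}. We include a proof of the version that we use.

\begin{lemma}\label{lem:macbeath}
If $\|v\|=1$, then the convex set $E_v=\{y\mid\|v+y\|+\|v-y\|\le2+2\delta\}$ has volume at least $c/N_X(q)$.
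\end{lemma}
\begin{proof}
Let $Y=(1+\delta)B-v$ and $Z=Y\cap(-Y)\subset E_v$. Let $g$ be the centroid of the polar body $Y^\circ$. By Minkowski's theorem on centroids \cite{S}, $g+\frac1d(g-w)\in Y^\circ$ for every $w\in Y^\circ$. If $y\in Y$ and $g\cdot y\ge0$, this gives $-w\cdot y\le d$ for every $w\in Y^\circ$. So $-y/d\in Y$, and hence $y\in dZ$.

Write $g=\|g\|_*f$ with $\|f\|_*=1$, and take $v'\in B$ with $f\cdot v'=1$. Every $y\in B_f+\delta v'-v$ lies in $Y$ and has $g\cdot y\ge0$. Therefore $|Z|\ge d^{-d}|B_f|\ge d^{-d}\delta/N_X(q)$.

Let $\|h\|_*=h\cdot v=1$. Then $|h\cdot y|\le\delta$ on $Z$. So the sets $\frac12Z+tv$ with $t\in\delta\Z\cap[-\frac12,\frac12]$ have disjoint interiors. There are at least $\frac1{2\delta}$ of them, and they lie in $E_v$ because $\pm v\in E_v$.
\end{proof}

\begin{theorem}\label{thm:norm}
Let $q\ge\frac12$ and $\mathcal N_1(X,q)\subset U\subset\mathcal R_1(X,q)$. With $N=N_X(q)$,
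\[
c\,\min\Bigl\{1,\Bigl(\frac Nm\Bigr)^{1/d}\Bigr\}\le\err_m^{MC}(U)\le\err_m^{fix}(U)\le C\,\min\Bigl\{1,\Bigl(\frac{N\log(1/\delta)}m\Bigr)^{1/d}\Bigr\}.
\]
\end{theorem}
\begin{proof}
For the lower bound, apply Lemma \ref{lem:lower} to the frame of Lemma \ref{lem:capframe}, with $S=I$ and $\mu=1/\|v\|_\infty\le d$.

For the upper bound we use the $\eps$-net theorem \cite{HW} for ellipsoids: for $0<t\le\frac12$, some set of at most $Ct^{-1}\log(1/t)$ points meets every ellipsoid of volume at least $t$ in $[-2,2]^d$. By John's theorem \cite{S}, every convex body contains an ellipsoid with at least $d^{-d}$ times its volume. By Lemma \ref{lem:macbeath} and \eqref{eq:range}, there is thus a set $P_0$ of at most $CN\log(1/\delta)$ points that meets every translate of every $E_v$ contained in $[-2,2]^d$. Since $E_v\subset[-\frac32,\frac32]^d$, the set
\[
P=\tfrac1k\bigl(\{0,\dots,k\}^d+P_0\bigr)
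\]
meets $p+\frac1kE_v$ for all $p\in Q$ and $\|v\|=1$.

Sample $F$ on $P$. Given $y$, return any $\tilde x\in Q$ such that $\tilde F(\tilde x)=y$ for some $\tilde F\in U$ that fits the data, or $0$ if there is none. Let $y=F(x)$ with $x\in Q$. Write $x-\tilde x=2tv$ with $\|v\|=1$, and suppose $t\ge\frac1k$. There is a sample point $z\in\frac{x+\tilde x}2+tE_v$. For $\Delta=F(z)-y=\tilde F(z)-y$ we have
\[
\|\Delta-(z-x)\|\le q\|z-x\|,\qquad\|\Delta-(z-\tilde x)\|\le q\|z-\tilde x\|.
\]
Hence $2t\le q(\|z-x\|+\|z-\tilde x\|)\le2t(1-\delta^2)$, a contradiction. So the loss is at most $2/k$, with at most $Ck^dN\log(1/\delta)$ samples. Take the largest $k$ that $m$ allows, and use the trivial bound if there is none.
\end{proof}

\begin{corollary}
For every norm, every $q\ge\frac12$ and every $m$,
\[
c\,\err_m^{MC}(\mathcal N_1(\ell_2,q))\le\err_m^{MC}(\mathcal N_1(X,q))\le C\,\err_m^{MC}(\mathcal N_1(\ell_\infty,q)).
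\]
\end{corollary}
\begin{proof}
Theorem \ref{thm:main} evaluates the outer terms, with $K=\delta^{-1/2}$ and $K=\delta^{-1}$. The left inequality then follows from Theorem \ref{thm:norm} and \eqref{eq:range}. The right one follows from Lemma \ref{lem:upper} with $\tau=\delta/8$.
\end{proof}

\section{Summary and future work}\label{se:summary}

For the inverse of an i-ResNet with $q\ge\frac12$, the lower bound $m^{-1/d}$ of \cite{LGP} improves to $\min\{1,K^{1-1/d}m^{-1/d}\}$, and no further. Up to factors that depend on $d$, nothing is gained from adaptivity, randomization, samples of the inverse, or the restriction to ReLU blocks of width $2d$. The cost does depend on the depth, on the margin $1-q$, on the norm in which the margin is imposed, and on the placement of the samples.

Our upper bounds count exact samples and make no claim about running time. The following questions remain open.
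\begin{enumerate}
\item Can the logarithm in Theorem \ref{thm:norm} be removed, and what replaces $N_X(q)$ for several blocks?
\item Is the rate of Theorem \ref{thm:main} attainable for all $L$ and $1<r<\infty$ without samples outside the cube?
\item What is the optimal error for the inverse in $L^p$ with $p<\infty$, or from noisy samples?
\end{enumerate}

\end{document}
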